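# On the Tightness of the $\epsilon^{-4}$ Rate of Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $\mathcal O(\epsilon^{-4})$ guarantee of Kim et al. (2023) for black-box variational inference (BBVI) on smooth, non-log-concave posteriors can be improved. We keep their algorithm and stationarity criterion, with the mean-field family and the softplus conditioner. For every base distribution, the worst-case cost is $\Theta(d\epsilon^{-4})$ gradient evaluations once $d\ge15\log(1/\epsilon)$, even if the stepsize and batch size are tuned to the target. In lower dimension, the same algorithm can be faster by a full power of $\epsilon$. For the Gaussian family, the exponent changes from 3 to 4 at dimension of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. In fixed dimension, the smoothness of the base density decides the exponent. Among bases with all moments finite, it is 3 for Schwartz densities, and tends to 4 as $d$ grows for all others.

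## 1 Introduction

Black-box variational inference (BBVI) fits an approximate posterior by running stochastic gradient descent (SGD) on the negative evidence lower bound (ELBO). Kim et al. (2023, Theorem 3) proved that, with a fixed stepsize, it reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ steps. Their result needs a smooth log-posterior and a quadratically growing negative log-likelihood, but no log-concavity.

The exponent 4 comes from the general theory of SGD, where it is optimal (Drori & Shamir, 2020; Arjevani et al., 2023). Those lower bounds choose the objective and the noise freely. In BBVI, the objective is a convolution whose width is itself optimized, and the target determines the noise. Moreover, quadratic growth confines the sublevel sets to a ball whose radius does not grow with $1/\epsilon$. The general lower bounds therefore do not say whether BBVI ever needs $\epsilon^{-4}$ steps.

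We show that the answer depends on how long a valley of the ELBO can be. With one sample per step, gradient noise forces a stepsize of order $\epsilon^2/d$. A valley of slope $\epsilon$ and length $n$ then takes about $dn\epsilon^{-3}$ steps to cross. We construct posteriors whose valleys wind many times inside a bounded region, and we prove that smooth base distributions limit this winding.

❶ **Tightness in Logarithmic Dimension:** Theorem 1 gives the complexity $\Theta(d\epsilon^{-4})$ for $d\ge15\log(1/\epsilon)$ and every base distribution.

❷ **Dimension Threshold for Gaussians:** Theorem 2 improves the guarantee to $\epsilon^{-3}(\log\frac1\epsilon)^{\mathcal O(d)}$ without changing the algorithm. It also gives a lower bound of the same form, which holds until the cost reaches $\epsilon^{-4+o(1)}$.

❸ **Dichotomy in Fixed Dimension:** Theorem 3 shows that this gain comes from the smoothness of the base density. For uniform and Laplace bases, the exponent is at least $4-\mathcal O(1/d)$.

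## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $\Lambda=\log(1/\epsilon)$. Positive constants $c,C$ may change between occurrences. They depend only on the base distribution and on the constants of Assumption 2. In Lemmas 2, 3 and 5 and Proposition 1, they depend on the base distribution alone. Throughout, $\epsilon$ is below a sufficiently small constant.

### 2.1 Variational Family

The mean-field distribution $q_\lambda$ is the law of $m+\sigma\odot u$. Here $\lambda=(m,s)\in\mathbb R^{2d}$ and $\sigma_i=\phi(s_i)$, where $\phi(s)=\log(1+e^s)$ is the softplus conditioner.

**Assumption 1 (Base Distribution).** The coordinates of $u$ are i.i.d. with a symmetric density $\varphi$ of unit variance, finite kurtosis, and finite entropy.

We denote the characteristic function of $\varphi$ by $\chi(\omega)=\mathbb E\cos(\omega u_1)$.

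### 2.2 Black-Box Variational Inference

Let $\ell=\ell_{\rm like}-\log p_0$, where $\ell_{\rm like}$ is the negative log-likelihood and $p_0$ is a proper prior density. The negative ELBO is
$$F(\lambda)=\mathbb E\,\ell(m+\sigma\odot u)-\sum_i\log\sigma_i-d\,\mathbb H(\varphi),\qquad F^*=\inf F .$$
The symbol $\nabla F$ refers to the variables $(m,s)$. With $g=\nabla\ell(m+\sigma\odot u)$, the reparameterization gradient is
$$G(\lambda;u)=\Big(g,\ \big(\phi'(s_i)(u_ig_i-1/\sigma_i)\big)_{i\le d}\Big).$$
BBVI with stepsize $\gamma$ and $M$ independent samples per step iterates
$$\lambda_{t+1}=\lambda_t-\frac\gamma M\sum_{j=1}^MG(\lambda_t;u_{t,j}).$$

### 2.3 Problem Class

Fix constants $L\ge1$ and $\mu,\Delta,D>0$, independent of $d$ and $\epsilon$.

**Assumption 2.** The model and the initial point satisfy:

1. $\ell\in C^2$ and $\|\nabla^2\ell\|\le L$.
2. For some $\bar z$ and all $z$, $\ \ell_{\rm like}(z)-\ell_{\rm like}(\bar z)\ge\frac\mu2\|z-\bar z\|^2$.
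3. $F(\lambda_0)-F^*\le\Delta$ and $F^*-\ell_{\rm like}(\bar z)\le Dd$.

The lower bounds require $L,1/\mu,\Delta,D$ to exceed a constant depending only on $\varphi$. We assume this from now on.

**Definition 1 (Complexity).** $T_\varphi(d,\epsilon)$ is the supremum, over $d$-dimensional problems satisfying Assumption 2, of
$$\min\{Mt:\ \gamma>0,\ M\ge1,\ t\ge0,\ \mathbb E\|\nabla F(\lambda_t)\|\le\epsilon\}.$$

Our lower bounds thus allow tuning with full knowledge of the target. Our upper bounds use $M=1$ and one stepsize for the whole class.

**Lemma 1 (Regularity).** Let $Z=1+F(\lambda)-F^*$.

1. $F$ is $L_F$-smooth with $L_F=2L+1$.
2. $\|m-\bar z\|^2+\|\sigma\|^2+\|\nabla\ell(m)\|^2\le CdZ$.
3. $\mathbb E\|G\|^2\le CdZ$. If $\mathbb Eu_1^8<\infty$, then also $\mathbb E\|G\|^4\le(Cd^2Z)^2$.
4. If $\|\nabla F\|\le\frac14$, then all $\sigma_i\ge\sigma_{\min}:=1/(2\sqrt L)$, and $\|\nabla_{m,\sigma}F\|\le4\sqrt L\,\|\nabla F\|$.

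Parts 1 and 4 use only the first condition of Assumption 2.

*Proof.* See Appendix A.1.

**Remark 1.** These problems satisfy the hypotheses of Theorem 3 of Kim et al. (2023). In particular, Appendix A.1 verifies their condition $|\mathbb Eg_iu_i\phi''(s_i)|\le L_s$ with $L_s=L$.

## 3 Valleys of the Evidence Lower Bound

### 3.1 Constructing Long Valleys

The main obstacle is the scale parameter. Its optimum normally moves with the mean, and the resulting ripples can overwhelm a slope of size $\epsilon$. We remove this effect exactly by duplicating coordinates. Below, $J_l$ is the Bessel function of the first kind.

**Lemma 2 (Scale-Insensitive Waves).** There are $\omega_0\in(0,1]$ and smooth functions $W_0,W_1,W_2:\mathbb R^2\times\mathbb R^2\to\mathbb C$, bounded by $C$ together with their first two derivatives, with the following property. Let $(z,z')$ have the mean-field law with means $(x+y,x-y)$ and scales $(\sigma,\sigma')$. Put $w=(y,\sigma-\mathbf 1,\sigma'-\mathbf 1)$ and $\omega_0x=r(\cos\theta,\sin\theta)$. At $w=0$, for every $x$,
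$$\mathbb EW_l(z,z')=J_l(r)e^{il\theta},\qquad\nabla_w\,\mathbb EW_l(z,z')=0 .$$

*Proof.* See Appendix A.2.

We use $W_0$ to confine each of $k+1$ planar means to a ring, and we couple each ring to the next. In construction (a), each ring turns twice as fast as the previous one. In construction (b), a wave of frequency $\Omega\ge100$ gives a much larger ratio, but the coupling is only as strong as $\chi(\Omega)$ allows. The parameters are as follows.

| Construction | Speed ratio $\Gamma$ | Length $n$ | Strength $\alpha$ |
|---|---|---|---|
| (a) | $2$ | $2^{k-1}$ | $1$ |
| (b) | $2\Omega/\omega_0$ | $(\Omega/20)^k$ | $\lvert\chi(\Omega)\rvert/\Omega$ |

**Lemma 3 (Long Valleys).** There are constants $c_0\le1$ and $C_0\ge8$ such that the following holds. Take an integer $k\ge0$ and either row of the table. Set $b=c_0\alpha^2$ and $h=C_0\epsilon\Gamma^k$, and suppose $h\le b$. Then there are a smooth $\ell$ on $\mathbb R^{5(k+1)}$ and an initial point $\lambda_0$ such that:

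1. $\|\nabla^2\ell\|\le4$, and $|\ell-Q|\le C(k+1)$ for a quadratic form $Q$ with $c\|z\|^2\le Q(z)\le C\|z\|^2$. The initial means lie in $[-C,C]$ and the initial scales in $[\frac12,\frac32]$.
2. $F(\lambda_0)-F^*\le h$.
3. Every continuous path in $\{F-F^*\le b\}$ from $\lambda_0$ to a point with $\|\nabla F\|\le2\epsilon$ contains at least $n$ non-overlapping subpaths, each with endpoints at distance at least 1.

*Proof.* See Appendix A.3.

### 3.2 Smooth Bases Exclude Long Valleys

For the converse, we assign to each level of $F$ the reciprocal of the smallest gradient near that level. With $F_0=F(\lambda_0)$, define
$$\psi(y)=\epsilon^2+\min\Big\{(F_0-y)_+,\ \inf_\lambda\big(\|\nabla F(\lambda)\|^2+|F(\lambda)-y|\big)\Big\},\qquad \mathcal L_\epsilon=\int_{F^*}^{F_0}\frac{dy}{\sqrt{\psi(y)}} .$$
We call $\mathcal L_\epsilon$ the *effective length*. It is always at most $\Delta/\epsilon$.

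**Lemma 4 (Effective Length).** The following hold uniformly under Assumption 2.

1. If $\varphi$ is Gaussian, then $\mathcal L_\epsilon\le(d+\Lambda)^{Cd}$.
2. If $\varphi$ is a Schwartz function, then $\mathcal L_\epsilon\le C_{d,\eta}\,\epsilon^{-\eta}$ for every $\eta>0$.

*Proof.* See Appendix A.4.

## 4 Complexity Analysis of Black-Box Variational Inference

### 4.1 Lower Bounds

A standard Gaussian coordinate is enough to force a small stepsize.

**Lemma 5 (Noise Floor).** Let $d=1$, $\ell(z)=z^2/2$, $m_0=0$ and $\sigma_0=1$. There is a constant $\gamma_0\in(0,\frac19]$ such that, whenever $\gamma\le\gamma_0$ and $\gamma t\ge\gamma_0/4$,
$$\mathbb E\|\nabla F(\lambda_t)\|\ge c\sqrt{\gamma/M}.$$

*Proof.* See Appendix A.5.

Appending such coordinates to a long valley gives the lower bounds.

**Proposition 1.** Let $k\ge0$ and $d\ge10(k+1)$.

- (a) If $2^k\epsilon\le c$, then $T_\varphi(d,\epsilon)\ge c\,d\,2^k\epsilon^{-3}$.
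- (b) If $\Omega\ge100$ and $(C\Omega)^k\epsilon\le c\,\chi(\Omega)^2/\Omega^2$, then $T_\varphi(d,\epsilon)\ge c\,d\,(c\Omega)^k\epsilon^{-3}$.

*Proof.* See Appendix A.6.

### 4.2 Upper Bounds

The usual analysis tracks $F$ and controls a sum of squared gradient norms. Tracking the remaining effective length instead controls the sum of the norms themselves.

**Proposition 2.**

- (a) $T_\varphi(d,\epsilon)\le Cd\epsilon^{-4}$.
- (b) Suppose $\mathbb Eu_1^8<\infty$. With $M=1$ and $\gamma=c\epsilon^2/d^2$, some $t\le Cd^2\mathcal L_\epsilon\,\epsilon^{-3}$ satisfies $\mathbb E\|\nabla F(\lambda_t)\|\le2\epsilon$.

*Proof.* See Appendix A.7.

### 4.3 Main Results

**Theorem 1 (Tightness).** For every base distribution satisfying Assumption 1 and every $d\ge15\Lambda$,
$$c\,d\,\epsilon^{-4}\le T_\varphi(d,\epsilon)\le C\,d\,\epsilon^{-4}.$$

**Remark 2.** Kim et al. (2023) display a $\sqrt d$ dependence for the mean-field family. Their proof suppresses terms such as $F^*-\ell_{\rm like}(\bar z)$, which can be of order $d$. Theorem 1 shows that these terms cannot be discarded: no bound of order $\sqrt d\,\epsilon^{-4}$ holds with a constant depending only on $L,\mu,\Delta,\varphi$.

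**Theorem 2 (Gaussian Threshold).** If $\varphi$ is Gaussian, then
$$c\,\epsilon^{-3}\min\big\{\Lambda^{d/150},\ \epsilon^{-1+C/\log\Lambda}\big\}\ \le\ T_\varphi(d,\epsilon)\ \le\ \epsilon^{-3}\min\big\{\Lambda^{Cd},\ Cd/\epsilon\big\}.$$
The upper bound holds for all $d$, and the lower bound for $d\ge20$. In particular, as $\epsilon\to0$,
$$T_\varphi(d,\epsilon)=\begin{cases}\epsilon^{-3+o(1)}&\text{if }\ 20\le d=o(\Lambda/\log\Lambda),\\ \epsilon^{-4+o(1)}&\text{if }\ 150\,\Lambda/\log\Lambda\le d\le\epsilon^{-o(1)}.\end{cases}$$

For fixed $d$, define the exponent
$$\beta_\varphi(d)=\limsup_{\epsilon\to0}\frac{\log T_\varphi(d,\epsilon)}{\log(1/\epsilon)}.$$

**Theorem 3 (Dichotomy).** Suppose all moments of $\varphi$ are finite. Exactly one of the following holds.

1. $\varphi$ agrees almost everywhere with a Schwartz function. In this case $\beta_\varphi(d)=3$ for every $d\ge10$.
2. $\limsup_{\Omega\to\infty}\Omega^r|\chi(\Omega)|>0$ for some $r>0$. In this case, for every $d\ge10$,
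$$4-\frac{2r+2}{\lfloor d/10\rfloor+2r+1}\le\beta_\varphi(d)\le4 .$$

*Proof of Theorems 1–3.* See Appendix A.8.

**Remark 3.** The uniform and Laplace bases fall in the second case, with $r=1$ and $r=2$. Under the hypotheses of Kim et al. (2023), the exponent 4 therefore cannot be replaced by a smaller constant, even if arbitrary dependence on $d$ is allowed in the prefactor.

## 5 Discussions

**Conclusions.** The $\epsilon^{-4}$ rate of fixed-stepsize BBVI is attained in logarithmic dimension, with all other problem constants fixed. In fixed dimension, the rate depends on the smoothness of the base distribution. Analyses that use only its moments cannot detect this.

**Related Works.** The guarantee of Kim et al. (2023) builds on Domke (2019, 2020) and on the analysis of SGD by Khaled & Richtárik (2023). Proposition 2(a) is that analysis, which goes back to Ghadimi & Lan (2013), combined with Lemma 1. Other guarantees for BBVI include those of Domke et al. (2023), Kim et al. (2025, 2026) and Labarrière et al. (2026). Park et al. (2026) prove a query lower bound for Gaussian variational inference. It concerns the condition number of strongly log-concave targets at fixed accuracy.

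Several ideas used here are classical. Chaining frequency doublings to obtain an exponentially long valley is the mechanism of Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). Our contribution is to realize such valleys exactly in an ELBO. Lemma 4 follows the quantitative Sard theory of Yomdin (1983), and uses a curve of small gradients in the manner of D'Acunto & Kurdyka (2006). The potential in Proposition 2(b) is a regularized desingularizing function (Kurdyka, 1998). For analytic objectives, related inequalities give asymptotic rates for SGD that depend on the instance (Tadić, 2015), whereas Theorem 2 is uniform over the class.

**Limitations.** The lower bounds concern fixed-stepsize SGD and do not cover stepsize schedules, averaging, or other algorithms. We treat only the mean-field family with softplus. The hard targets depend on $\epsilon$, although the class does not. The constants multiplying $d$ in the exponents of Theorem 2 do not match.

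**Open Problems.** The exact value of $\beta_\varphi(d)$ for non-smooth bases remains unknown. It is also open whether the same threshold holds for the Cholesky family, and how much a decreasing stepsize can gain.

## Appendix A: Proofs

### A.1 Regularity (Lemma 1)

Softplus satisfies $\phi'=1-e^{-\sigma}$ and $\phi''=e^{-\sigma}\phi'$. Hence $\phi'$, $\phi'/\sigma$, $\phi''/\sigma$ and $\sigma\phi''$ all lie in $[0,1]$.

Let $f(m,\sigma)=\mathbb E\ell(m+\sigma\odot u)$. Since $\mathbb E\|a+a'\odot u\|^2=\|a\|^2+\|a'\|^2$, we have, as in Domke (2020),
$$\|\nabla^2f\|\le\sup\|\nabla^2\ell\|.\tag{1}$$
Let $g_i^\circ$ be $g_i$ evaluated with $u_i$ replaced by zero. It is independent of $u_i$, and $|g_i-g_i^\circ|\le L\sigma_i|u_i|$. Therefore
$$|\partial_{\sigma_i}f|=|\mathbb Eu_i(g_i-g_i^\circ)|\le L\sigma_i.\tag{2}$$

**Part 1.** By the chain rule and (1), $\nabla^2F$ is a matrix of norm at most $L$ plus a diagonal matrix. The nonzero diagonal entries are $\phi''\partial_{\sigma_i}f-\phi''/\sigma_i+(\phi'/\sigma_i)^2$. By (2), they have absolute value at most $L+1$.

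**Part 2.** We have
$$F=\mathbb E_{q_\lambda}\ell_{\rm like}+\mathrm{KL}(q_\lambda\|p_0)\ge\ell_{\rm like}(\bar z)+\tfrac\mu2\big(\|m-\bar z\|^2+\|\sigma\|^2\big),$$
which bounds the first two terms. For the third, use $\|\nabla\ell(m)\|\le\|\mathbb Eg\|+L\|\sigma\|$ and $\|\mathbb Eg\|^2\le\|\nabla F\|^2\le2L_F(F-F^*)$.

**Part 3.** Part 2 and $\|g\|\le\|\nabla\ell(m)\|+L\|\sigma\odot u\|$ give $\mathbb E\|g\|^2\le CdZ$. Moreover,
$$\mathbb Eu_i^2g_i^2\le2\mathbb E(g_i^\circ)^2+2L^2\sigma_i^2\,\mathbb Eu_i^4\le4\mathbb Eg_i^2+C\sigma_i^2 .$$
Summing over $i$ proves the first claim. For the second, use $\|G\|\le(1+\|u\|)\|g\|+\sqrt d$ and Hölder's inequality. The $L^8$ norms of $\|u\|$ and $\|g\|$ are at most $C\sqrt d$ and $C\sqrt{dZ}$.

**Part 4.** If $\sigma_i<\sigma_{\min}$, then (2) gives $|\partial_{s_i}F|\ge\frac{\sigma_i}2(\sigma_i^{-1}-L\sigma_i)\ge\frac38$. Otherwise, $\phi'(s_i)\ge\sigma_{\min}/2$. ∎

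### A.2 Scale-Insensitive Waves (Lemma 2)

For scalar $z,z'$, let
$$e_\omega(z,z')=a_1e^{i\omega(z+z')/2}+\tfrac{a_2}2\big(e^{i\omega z}+e^{i\omega z'}\big).$$
Under means $x\pm y$ and scales $\sigma,\sigma'$, its expectation is
$$e^{i\omega x}\Big[a_1\chi(\tfrac{\omega\sigma}2)\chi(\tfrac{\omega\sigma'}2)+\tfrac{a_2}2\big(\chi(\omega\sigma)e^{i\omega y}+\chi(\omega\sigma')e^{-i\omega y}\big)\Big].$$
At $(y,\sigma,\sigma')=(0,1,1)$, the $y$-derivative of the bracket vanishes. Put $\tau(\omega)=-\chi'(\omega)/\omega$, which is continuous with $\tau(0)=1$. The bracket equals 1 and both its scale derivatives vanish if
$$a_1\chi(\omega/2)^2+a_2\chi(\omega)=1,\qquad\tfrac{a_1}2\tau(\omega/2)\chi(\omega/2)+a_2\tau(\omega)=0 .$$
At $\omega=0$ this linear system is invertible, with solution $(2,-1)$. It therefore has a continuous solution on some interval $[-\omega_0,\omega_0]$ with $\omega_0\le1$. Define
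$$W_l(z,z')=\frac{i^{-l}}{2\pi}\int_0^{2\pi}e_{\omega_0\cos t}(z_1,z_1')\,e_{\omega_0\sin t}(z_2,z_2')\,e^{ilt}\,dt .$$
The derivative bounds are immediate. The two factors are independent under the mean-field law. At $w=0$, the expectation thus has zero $w$-gradient and equals
$$\frac{i^{-l}}{2\pi}\int_0^{2\pi}e^{ir\cos(t-\theta)}e^{ilt}dt=J_l(r)e^{il\theta}.\qquad∎$$

### A.3 Long Valleys (Lemma 3)

We choose a small constant $A>0$ first, then a small $c_0\le A$, and finally a large $C_0$. In particular, $h\le A$.

**The target.** Stage $j\in\{0,\dots,k\}$ has coordinates $z_j,z_j'\in\mathbb R^2$ and $\hat z_j\in\mathbb R$. Put $z_j^\pm=(z_j\pm z_j')/2$ and $a=AJ_1(1)\omega_0^2/2$, and define
$$Q=\sum_j\Big[a\|z_j^+\|^2+(2-a)\|z_j^-\|^2-\tfrac12(z^-_{j,1})^2+\tfrac12(\hat z_j-z^+_{j,1})^2\Big].$$
Let $\Xi_j=W_2(z_j,z_j')$ in construction (a), and $\Xi_j=\chi(\Omega)\Omega^{-2}e^{i\Omega\hat z_j}$ in construction (b). The target is
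$$\ell=Q+A\sum_j\operatorname{Re}W_0(z_j,z_j')-A^2\sum_{j<k}\operatorname{Re}\big(\overline{\Xi_j}\,W_1(z_{j+1},z_{j+1}')\big)-h\operatorname{Im}W_1(z_0,z_0').$$
The form $Q$ consists of identical positive definite blocks, and its Hessian has norm at most $3.5$. Each stage occurs in a bounded number of the other terms. Hence $|\ell-Q|\le C(k+1)$ and $\|\nabla^2(\ell-Q)\|\le CA$, uniformly in $k$ and $\Omega$. For small $A$, this gives $\|\nabla^2\ell\|\le4$.

**Eliminating the duplicates.** Denote the means of $z_j^+,z_j^-,\hat z_j$ by $x_j,y_j,\hat m_j$, and the scale of $\hat z_j$ by $\hat\sigma_j$. Let $v=(x,\hat m,\hat\sigma)$, and let $w$ collect the variables called $w$ in Lemma 2 over all stages. Then $(v,w)$ is an affine change of the coordinates $(m,\sigma)$ with bounded distortion.

All diagonal entries of $\nabla^2Q$ equal 1, so $\mathbb EQ=Q(m)+\frac12\|\sigma\|^2$. Thus $\mathbb EQ-\sum_i\log\sigma_i$ is a function of $v$ plus a 1-strongly convex function of $w$ minimized at $w=0$. By (1), $\mathbb E(\ell-Q)$ has Hessian norm at most $CA$. By Lemma 2 and independence of the stages, its $w$-gradient vanishes at $w=0$.

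For small $A$, it follows that $F(v,\cdot)$ is $\frac12$-strongly convex with minimizer 0. Let $V(v)=F(v,0)$. Then $\|w\|\le2\|\nabla_wF\|$ and $\|\nabla_vF-\nabla V\|\le CA\|w\|$. Consequently,
$$F(v,w)\ge V(v),\qquad\|\nabla V(v)\|\le C\|\nabla_{m,\sigma}F(v,w)\|.\tag{3}$$

**The reduced objective.** Write $\omega_0x_j=r_j(\cos\theta_j,\sin\theta_j)$ and $\varrho(r)=J_0(r)+J_1(1)r^2/2$. For $j<k$, set
$$\begin{aligned}
\text{(a)}\quad&p_j=J_2(r_j)J_1(r_{j+1}),&&\vartheta_j=\theta_{j+1}-2\theta_j,\\
\text{(b)}\quad&p_j=\chi(\Omega)\chi(\Omega\hat\sigma_j)\Omega^{-2}J_1(r_{j+1}),&&\vartheta_j=\theta_{j+1}-\Omega\hat m_j .
\end{aligned}$$
After dropping an additive constant from $F$, Lemma 2 gives $V=V_0-hJ_1(r_0)\sin\theta_0$, where
$$V_0=U(r,\hat\sigma)+\tfrac12\sum_j(\hat m_j-x_{j,1})^2+A^2\sum_{j<k}\big(|p_j|-p_j\cos\vartheta_j\big),$$
$$U(r,\hat\sigma)=\sum_j\big(A\varrho(r_j)+\tfrac12\hat\sigma_j^2-\log\hat\sigma_j\big)-A^2\sum_{j<k}|p_j| .$$
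Since $|p_j|\le1$, the function $U$ has compact sublevel sets and attains its minimum $U^*$.

**The walls.** We have $\varrho'(r)=r\,(J_1(1)-J_1(r)/r)$. The function $J_1(r)/r$ has derivative $-J_2(r)/r<0$ on $(0,3]$, and it is at most $\frac13<J_1(1)$ for $r\ge3$. So $\varrho$ strictly decreases on $[0,1]$ and strictly increases afterwards.

If $|r_j-1|\ge0.01$, resetting $r_j$ to 1 changes at most two of the $p_i$. It therefore lowers $U$ by at least $cA-2A^2\ge A^2$.

Next, $p_j$ is $\alpha$-Lipschitz in $\hat\sigma_j$, because $|\chi'|\le1$. If $t=|\hat\sigma_j-1|\ge\alpha/2$, resetting $\hat\sigma_j$ to 1 lowers $U$ by at least $t^2/2-A^2\alpha t\ge\alpha^2/16$.

For small $c_0$, the inequality $U\le U^*+2b$ thus forces $|r_j-1|<0.01$ and $|\hat\sigma_j-1|<\alpha/2$ for all $j$. These imply $p_j\ge c\alpha^2$ in both constructions. The two sums in $V_0$ have nonnegative terms. Decreasing $c_0$ if necessary, we obtain, for all $j$,
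$$V_0\le U^*+2b\quad\Longrightarrow\quad|r_j-1|<0.01,\quad|\hat m_j-x_{j,1}|<0.01,\quad\cos\vartheta_j>\cos\tfrac12 .\tag{4}$$

**The initial point.** Take $w=0$, a minimizer $(r,\hat\sigma)$ of $U$, and $\theta_0=0$. Determine the other variables recursively from $\hat m_j=x_{j,1}$ and $\vartheta_j=0$. Then $F(\lambda_0)=U^*$, and $U^*-h\le F^*\le U^*$ by (3). This proves parts 1 and 2. It also shows that $F-F^*\le b$ implies $V_0\le U^*+2b$.

**The slope.** At a point satisfying (4), keep $r$ and $\hat\sigma$ fixed and move with $\dot\theta_0=1$, $\dot{\hat m}_j=\dot x_{j,1}$ and $\dot\vartheta_j=0$. This preserves $V_0$. Inductively $|\dot\theta_j|\le\Gamma^j$, so $\|\dot v\|\le C\Gamma^k$. Since $\dot V=-hJ_1(r_0)\cos\theta_0$,
$$|\theta_0|\le1\quad\Longrightarrow\quad\|\nabla V\|\ge c\,h\Gamma^{-k}=c\,C_0\epsilon .$$
On the other hand, $\|\nabla F\|\le2\epsilon$ implies $\|\nabla V\|\le C\epsilon$, by (3) and part 4 of Lemma 1. We fix $C_0$ so large that these two conclusions are incompatible.

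**The length.** Along a path as in part 3, lift the angles continuously, starting from $\theta_0=0$ and $\vartheta_j=0$. By (4), $|\vartheta_j|<\frac12$ throughout. At the endpoint, $|\theta_0|>1$.

Call a subpath a *$j$-sweep* if the values of $\theta_j$ at its endpoints differ by exactly 1. The path contains a 0-sweep. A $k$-sweep displaces $x_k$ by at least $2(0.99)\sin\frac12$, and displaces $\lambda$ by at least $\sqrt2$ times that, which exceeds 1. It remains to count non-overlapping $k$-sweeps.

In construction (a), $\theta_k$ starts at 0 and ends with $|\theta_k|>2^k-(2^k-1)/2$. This gives at least $2^{k-1}$ sweeps.

In construction (b), $\cos\theta_j$ oscillates by at least $1-\cos\frac12>0.12$ during a $j$-sweep. By (4), $x_{j,1}$ oscillates by at least $0.10$, then $\hat m_j$ by at least $0.08$, and $\theta_{j+1}$ by at least $0.08\Omega-1$. Each $j$-sweep thus contains at least $0.08\Omega-2\ge\Omega/20$ non-overlapping $(j+1)$-sweeps. Induction gives $(\Omega/20)^k$ sweeps. ∎

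### A.4 Effective Length (Lemma 4)

**Near-critical values of a polynomial.** Let $P$ have degree at most $N$ on $\mathbb R^p$, where $N\ge2$. Let $S=\{x:\|x\|\le R',\ \|\nabla P(x)\|\le\delta\}$. We claim that
$$P(S)\text{ is a union of at most }(4N)^{p+2}\text{ intervals, of total length at most }18pR'\delta(2N)^p.\tag{5}$$

Milnor (1964) shows that a real algebraic set in $\mathbb R^l$ defined by polynomials of degree at most $K$ has at most $K(2K-1)^{l-1}$ connected components. The set $S$ is the projection of
$$\{(x,t_1,t_2):\ \|x\|^2+t_1^2=R'^2,\ \|\nabla P(x)\|^2+t_2^2=\delta^2\},$$
which gives the number of intervals.

For the length, put $E_a(x)=\|\nabla P(x)\|^2/\delta^2+\|x-a\|^2/R'^2$. By Sard's theorem, we can choose $\|a\|\le R'$ so that $2a/R'^2$ is a regular value of $(x,\kappa)\mapsto\nabla E_0(x)-\kappa\nabla P(x)$. Then
$$\mathcal C=\{(x,\kappa)\in\mathbb R^{p+1}:\nabla E_a(x)=\kappa\nabla P(x)\}$$
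is a smooth curve, defined by $p$ equations of degree at most $2N$.

Let $y\in P(S)$ be a regular value of $P$, which excludes only a null set. The minimum of $E_a$ on $\{P=y\}$ is attained and is at most 5. By Lagrange's rule, $P$ takes the value $y$ on the part $\mathcal C'$ of $\mathcal C$ where $\|\nabla P\|\le3\delta$ and $\|x-a\|\le3R'$. Hence
$$|P(S)|\le\int_{\mathcal C'}|dP|\le3\delta\sum_{i=1}^p\int_{\mathcal C'}|dx_i|=3\delta\sum_{i=1}^p\int\#\big(\mathcal C'\cap\{x_i=t\}\big)\,dt .$$
For almost every $t$, the intersections are transverse, so Bézout's theorem bounds their number by $(2N)^p$. Only an interval of length $6R'$ contributes. This proves (5).

**Reduction to approximation.** Translate so that $\bar z=0$. By Lemma 1, every point with $F\le F_0+1$ and $\|\nabla F\|\le\frac14$ has
$$(m,\sigma)\in\mathcal B=[-R,R]^d\times[\sigma_{\min},R]^d,\qquad R=C\sqrt d\ge3 .$$
Suppose a polynomial $P(m,\sigma)$ of degree at most $N$ satisfies $|P-F|\le\epsilon$ and $\|\nabla P-\nabla_{m,\sigma}F\|\le\epsilon$ on $\mathcal B$.

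Let $\delta\in[\epsilon,\frac14]$, and let $y\le F_0$ satisfy $\psi(y)<\delta^2$. Then either $F_0-y<\delta^2$, or some $\lambda$ has $\|\nabla F(\lambda)\|<\delta$ and $|F(\lambda)-y|<\delta^2$. In the second case, the corresponding point of $\mathcal B$ has $\|\nabla P\|\le5\sqrt L\delta$ and $|P-y|\le2\delta$.

Apply (5) with $p=2d$, $R'=R\sqrt{2d}$ and threshold $5\sqrt L\delta$, and enlarge each interval by $2\delta$ on both sides. This gives
$$|\{y\in[F^*,F_0]:\psi(y)<\delta^2\}|\le Cd^2(4N)^{2d+2}\,\delta .$$
Integrating the distribution function of $\psi^{-1/2}\le1/\epsilon$ yields
$$\mathcal L_\epsilon\le4\Delta+Cd^2(4N)^{2d+2}\Lambda .\tag{6}$$

To find $P$, we truncate the tensor Chebyshev series of $F$ on $\mathcal B$ at total degree $N$. A basis function with multi-index $\mathbf j$ is bounded by 1, and its gradient by $|\mathbf j|^2$. Part 2 of Lemma 1, applied at $\lambda_0$, gives $\|\nabla\ell(0)\|\le C\sqrt d$. Therefore
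$$|\ell(z)-\ell(0)|\le C(d+\|z\|^2).\tag{7}$$

**Gaussian base.** Let $(m_i,\sigma_i)$ be complex, with each entry within $\sigma_{\min}/10$ of a real pair $(m_i^0,\sigma_i^0)$ from $\mathcal B$. For real $z$,
$$\operatorname{Re}\frac{(z-m_i)^2}{\sigma_i^2}\ge\frac{(z-m_i^0)^2}{2(\sigma_i^0)^2}-1 .$$
The complexified Gaussian density is thus at most $C$ times the density of $\mathcal N(m_i^0,2(\sigma_i^0)^2)$ in modulus. By (7), $F-\ell(0)$ extends holomorphically to this neighborhood of $\mathcal B$ and is bounded there by $C^d$.

The neighborhood contains a product of Bernstein ellipses with parameter $\rho=1+c/R$. A holomorphic function bounded by $K$ in such an ellipse has $j$th Chebyshev coefficient at most $2K\rho^{-j}$ (Trefethen, 2013, Theorem 8.1). Applying this in each variable bounds the truncation error, in both value and gradient, by
$$C^d\sum_{|\mathbf j|>N}(1+|\mathbf j|^2)\rho^{-|\mathbf j|}\le(CR)^{2d+2}\rho^{-N/2}.$$
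So $N\le CR\,(d\log(CR)+\Lambda)\le C(d+\Lambda)^2$ suffices. Now (6) proves part 1.

**Schwartz base.** Fix $d$, and differentiate the density $\prod_i\sigma_i^{-1}\varphi((z_i-m_i)/\sigma_i)$ under the integral sign. By (7), every derivative of $F-\ell(0)$ is bounded on $\mathcal B$, uniformly over the class. The Chebyshev coefficients are the Fourier coefficients after a cosine substitution, so they decay uniformly faster than any power. Thus $N\le C_{d,\eta}\epsilon^{-\eta}$ suffices for every $\eta>0$. Now (6) proves part 2. ∎

### A.5 Noise Floor (Lemma 5)

Here $\nabla F=\big(m,\ (1-e^{-\sigma})(\sigma-1/\sigma)\big)$. As a function of $s$, the second entry has a single, simple zero at $\sigma=1$, and has limits $-1$ and $+\infty$. Together with Lemma 1, this gives
$$c\min\{\|\lambda-\lambda_0\|,1\}\le\|\nabla F(\lambda)\|\le3\|\lambda-\lambda_0\| .$$
The variance of $G$ is at most $C(1+\|\lambda-\lambda_0\|^2)$.

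Let $\gamma\le1$ and $\nu=\gamma/M$. Write one step of the rescaled iterate $v=(\lambda_t-\lambda_0)/\sqrt\nu$ as $v'=v+\delta$. Conditionally on $v$,
$$\|\mathbb E\delta\|\le3\gamma\|v\|,\qquad\mathbb E\|\delta\|^2\le C\gamma(1+\|v\|^2).$$
Put $S=1+\|v\|^2$ and $Y=1-1/S$, and define $S',Y'$ from $v'$ in the same way. Since $S'-S=\langle\delta,v+v'\rangle$,
$$S^2(Y'-Y)=2\langle v,\delta\rangle+\|\delta\|^2-\frac{\langle\delta,v+v'\rangle^2}{S'}\ge2\langle v,\delta\rangle+\frac{\|\delta\|^2}{S'}-(\|v\|+\|v\|^2)\|\delta\|^2 .$$
The inequality uses Cauchy–Schwarz and $2\|v'\|\le S'$.

Suppose $\|v\|\le\frac12$. Then $\sigma\in[\frac12,\frac32]$ and $S'\le2(1+\|\delta\|^2)$. The first coordinate of the step is
$$\delta_1=-\gamma v_1-\sqrt\gamma\,\sigma M^{-1/2}\sum_{j=1}^Mu_{t,j}.$$
It satisfies $\gamma/4\le\mathbb E\delta_1^2\le C\gamma$ and $\mathbb E\delta_1^4\le C\gamma^2$. By Cauchy–Schwarz,
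$$\mathbb E\frac{\|\delta\|^2}{S'}\ge\frac12\,\mathbb E\frac{\delta_1^2}{1+\delta_1^2}\ge\frac{(\mathbb E\delta_1^2)^2}{2\,\mathbb E(\delta_1^2+\delta_1^4)}\ge c\gamma .$$

For every $v$, we have therefore shown that
$$\mathbb E[Y'\mid v]-Y\ge c\gamma\,\mathbf 1\{\|v\|\le\tfrac12\}-C\gamma\min\{\|v\|,1\}.$$
Now use $\mathbf 1\{\|v\|>\frac12\}\le5Y$, $\ \min\{\|v\|,1\}\le\sqrt{2Y}$, and Young's inequality. The right-hand side is at least $c_1\gamma-C_1\gamma Y$ for constants $c_1>0$ and $C_1\ge9$.

Take $\gamma_0=1/C_1$. Iterating gives $\mathbb EY_t\ge(c_1/C_1)(1-e^{-\gamma t/\gamma_0})\ge c$. Finally, $\|\nabla F(\lambda_t)\|\ge c\sqrt\nu\,Y_t$. ∎

### A.6 Lower Bounds (Proposition 1)

In either case, the hypothesis ensures $h\le c_2b$ in Lemma 3, for a constant $c_2\le\frac12$ as small as we need.

**The target.** Let $L_1=2/\gamma_0$. The target is the sum of three blocks on disjoint coordinates:

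- the valley of Lemma 3;
- one coordinate with potential $L_1z^2/2$, started at $m=1/L_1$ and $\sigma=L_1^{-1/2}$;
- copies of the problem of Lemma 5 on all remaining coordinates, of which there are at least $d/4$.

The objective is a sum over the blocks, and BBVI runs separately on each. The Hessian of $\ell$ is bounded by $L_1$, and the initial gap is at most $h+1/(2L_1)\le1$.

The target is within $Cd$ of a quadratic form that is at least $\mu_0\|z\|^2$, for a constant $\mu_0>0$. Take the Gaussian likelihood $\ell_{\rm like}=\mu_0\|z\|^2/2$, up to an additive constant, and the prior $p_0\propto\exp(\mu_0\|z\|^2/2-\ell)$. The normalizing constant is at most $e^{Cd}$. The bounds on the initial point then give $F(\lambda_0)-\ell_{\rm like}(0)\le Cd$. So Assumption 2 holds with constants depending only on $\varphi$. The same argument applies to the valley block alone.

Now suppose that $\mathbb E\|\nabla F(\lambda_t)\|\le\epsilon$ for some $\gamma,M,t$.

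**The stepsize is small.** In the second block, $\mathbb E\,\partial_mF(\lambda_t)=(1-\gamma L_1)^t$. This must have absolute value below $\frac12$. Hence $\gamma<\gamma_0$, and Bernoulli's inequality gives $\gamma t\ge1/(2L_1)=\gamma_0/4$. Lemma 5 now applies to each coordinate of the third block. Cauchy–Schwarz over these coordinates gives $\epsilon\ge c\sqrt{d\gamma/M}$, that is,
$$\gamma/M\le C\epsilon^2/d.\tag{8}$$

**The valley takes long to cross.** From here on, $F$ and $\lambda$ refer to the valley block, for which $L_F=9$ and $\gamma\le1/L_F$. We claim that, for a small constant $c_3$,
$$\gamma^2dt/M>h\qquad\text{or}\qquad\gamma t>c_3n^2/h.\tag{9}$$

Suppose both fail. Write $X_j=F(\lambda_j)-F^*$ and $\lambda_{j+1}-\lambda_j=-\gamma(\nabla F(\lambda_j)+\xi_j)$. By Lemma 1, the martingale differences $\xi_j$ satisfy $\mathbb E\|\xi_j\|^2\le Cd(1+\mathbb EX_j)/M$. Smoothness gives
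$$\mathbb EX_{j+1}\le\mathbb EX_j-\tfrac\gamma2\mathbb E\|\nabla F(\lambda_j)\|^2+C\frac{\gamma^2d}M(1+\mathbb EX_j).$$
Since $X_0\le h$ and $\gamma^2dt/M\le h\le1$, we first get $\mathbb EX_j\le C$ for $j\le t$. Summing over $j<t$ then gives
$$\gamma\sum_j\mathbb E\|\nabla F(\lambda_j)\|^2+\gamma^2\sum_j\mathbb E\|\xi_j\|^2+\sum_j\mathbb E\|\lambda_{j+1}-\lambda_j\|^2\le Ch .$$

Consider four events.

1. $\max_{j\le t}X_j\le b/2$. The conditional drift of $X_j\ge0$ is at most $\frac92\mathbb E[\|\lambda_{j+1}-\lambda_j\|^2\mid\lambda_j]$. By optional stopping, this event fails with probability at most $Ch/b$.
2. $\sum_{j<t}\|\lambda_{j+1}-\lambda_j\|^2\le b/9$. By Markov's inequality, this fails with probability at most $Ch/b$.
3. $\max_{i\le t}\|\gamma\sum_{j<i}\xi_j\|\le\frac14$. By Doob's inequality, this fails with probability at most $Ch$.
4. $\gamma\sum_{j<t}\|\nabla F(\lambda_j)\|<n/2$. By Cauchy–Schwarz and Markov's inequality, this fails with probability at most $C\sqrt{\gamma th}/n$.

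Also, $\|\nabla F(\lambda_t)\|\le2\epsilon$ with probability at least $\frac12$. For small $c_2$ and $c_3$, all five events occur together with positive probability.

On that event, join the iterates by segments. On a segment, $F$ exceeds its larger endpoint value by at most $\frac98\|\lambda_{j+1}-\lambda_j\|^2$. By events 1 and 2, the path stays in $\{F-F^*\le b\}$. Lemma 3 then supplies at least $n$ non-overlapping subpaths of displacement at least 1. By event 3, the noise contributes at most $\frac12$ to each displacement. So $\gamma\sum_j\|\nabla F(\lambda_j)\|\ge n/2$, which contradicts event 4. This proves (9).

**Conclusion.** Combining (8) and (9), and using $h=C_0\epsilon\Gamma^k$ and $n\le\Gamma^k$,
$$Mt\ge c\,d\min\Big\{\frac h{\epsilon^4},\ \frac{n^2}{h\epsilon^2}\Big\}\ge c\,\frac d{\epsilon^3}\cdot\frac{n^2}{\Gamma^k}.$$
The last factor is $2^k/4$ in construction (a), and $(\omega_0\Omega/800)^k$ in construction (b). ∎

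### A.7 Upper Bounds (Proposition 2)

Take $M=1$. Write $Z_t=1+F(\lambda_t)-F^*$, $\ \bar Z=1+\Delta$, and $\nabla_t=\nabla F(\lambda_t)$. Let $\zeta=F(\lambda_{t+1})-F(\lambda_t)$, and let $\mathbb E_t$ denote expectation given $\lambda_t$. If $\mathbb E\|G\|^2\le BZ$ with $B\ge1$, then smoothness gives
$$\mathbb E_t\zeta\le-\gamma\|\nabla_t\|^2+\tfrac12L_F\gamma^2BZ_t,\qquad\mathbb EZ_t\le\bar Z\exp\big(\tfrac12L_F\gamma^2Bt\big).\tag{10}$$

**Proof of (a).** Use $B=Cd$, $\ \gamma=\epsilon^2/(2L_FB\bar Z)$ and $T=\lceil2\bar Z/(\gamma\epsilon^2)\rceil$. Then $\mathbb EZ_t\le2\bar Z$ for $t<T$. Summing (10) gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le\frac{\bar Z}{\gamma T}+L_F\gamma B\bar Z\le\epsilon^2 .$$
Since $T\le Cd\epsilon^{-4}$, Jensen's inequality finishes the proof.

**Proof of (b).** Use $B=Cd^2$, so that also $\mathbb E\|G\|^4\le B^2Z^2$. Set $\gamma=\epsilon^2/(8L_FB\bar Z)$ and
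$$\Phi(y)=\int_{F^*}^y\psi^{-1/2}.$$
Then $\Phi\ge0$ on $[F^*,\infty)$ and $\Phi(F_0)=\mathcal L_\epsilon$. Let $y=F(\lambda_t)$. We first show that
$$\Phi(y+\zeta)-\Phi(y)\le\Phi'(y)\Big(\zeta+\frac{\bar Z\zeta^2}{2\epsilon^2Z_t}\Big).\tag{11}$$

The function $\psi$ is 1-Lipschitz and at least $\epsilon^2$. Hence $|\Phi'(y')-\Phi'(y)|\le\Phi'(y)|y'-y|/(2\epsilon^2)$, and the first-order Taylor remainder is at most $\Phi'(y)\zeta^2/(4\epsilon^2)$.

If $y>F_0+1$, we have a second bound. Since $\Phi'=1/\epsilon$ on $[F_0,\infty)$ and $\Phi'\ge0$ everywhere, the remainder is at most
$$\Phi'(y)\big(-\zeta-(y-F_0)\big)_+\le\Phi'(y)\frac{\zeta^2}{4(y-F_0)}.$$
As $Z_t\le2\bar Z\max\{1,y-F_0\}$, these two bounds prove (11).

Smoothness also gives $|\zeta|\le\gamma\|\nabla_t\|\|G\|+\frac12L_F\gamma^2\|G\|^2$, so
$$\mathbb E_t\zeta^2\le2\gamma^2\|\nabla_t\|^2BZ_t+\tfrac12L_F^2\gamma^4B^2Z_t^2 .$$
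With (10) and our choice of $\gamma$, the bracket in (11) has conditional mean at most
$$-\frac\gamma2\|\nabla_t\|^2+\frac{\gamma\epsilon^2Z_t}{8\bar Z}.$$
By the definition of $\psi$, we have $(\|\nabla_t\|+\epsilon)^{-1}\le\Phi'(y)\le1/\epsilon$. Therefore
$$\mathbb E_t\Phi(F(\lambda_{t+1}))-\Phi(F(\lambda_t))\le-\frac\gamma2\big(\|\nabla_t\|-\epsilon\big)+\frac{\gamma\epsilon Z_t}{8\bar Z}.$$

If $\mathcal L_\epsilon=0$, then $\lambda_0$ is a minimizer and there is nothing to prove. Otherwise, let $T=\lceil4\mathcal L_\epsilon/(\gamma\epsilon)\rceil$. Since $\mathcal L_\epsilon\le\bar Z/\epsilon$, (10) gives $\mathbb EZ_t\le2\bar Z$ for $t<T$. Summing,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|\le\frac32\epsilon+\frac{2\mathcal L_\epsilon}{\gamma T}\le2\epsilon.\qquad∎$$

### A.8 Main Results

**Theorem 1.** The upper bound is Proposition 2(a). For the lower bound, apply Proposition 1(a) with $k=\lfloor\log_2(c/\epsilon)\rfloor$, where we may take $c\le\frac12$. Then $10(k+1)\le10\log_2(1/\epsilon)\le15\Lambda$ and $2^k\ge c/(2\epsilon)$. ∎

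**Theorem 2.** The bound $Cd\epsilon^{-4}$ is Proposition 2(a). For $d>\Lambda$, it is at most $\epsilon^{-3}\Lambda^{Cd}$. For $d\le\Lambda$, the bound $\epsilon^{-3}\Lambda^{Cd}$ follows from Proposition 2(b) and part 1 of Lemma 4, applied with $\epsilon/2$.

For the lower bound, take $\Omega=\Lambda^{1/4}$, so that $\chi(\Omega)^2=e^{-\sqrt\Lambda}$. Let $k_*$ be the largest $k$ satisfying the inequality in the hypothesis of Proposition 1(b). For small $\epsilon$,
$$k_*\le4\Lambda/\log\Lambda,\qquad(C\Omega)^{k_*}\ge\epsilon^{-1}e^{-2\sqrt\Lambda}.$$
It follows that $(c\Omega)^{k_*}\ge\epsilon^{-1+C/\log\Lambda}$.

Apply Proposition 1(b) with $k=\min\{k_*,\lfloor d/10\rfloor-1\}$. If $k=k_*$, we obtain the second term of the minimum. Otherwise $k\ge d/30$, because $d\ge20$, and so $(c\Omega)^k\ge\Lambda^{k/5}\ge\Lambda^{d/150}$. ∎

**Theorem 3.** Since all moments are finite, every derivative of $\chi$ is bounded. Suppose the condition of the second case fails. Then $\chi$ decays faster than any power. On each unit interval, the Landau–Kolmogorov inequality gives
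$$\|\chi^{(j)}\|_\infty\le C_j\big(\|\chi\|_\infty+\|\chi\|_\infty^{1/2}\|\chi^{(2j)}\|_\infty^{1/2}\big).$$
So all derivatives of $\chi$ decay faster than any power, and both $\chi$ and $\varphi$ are Schwartz. Conversely, a Schwartz density has a rapidly decaying $\chi$. The two cases are thus exhaustive and exclusive.

In the first case, Proposition 2(b) and part 2 of Lemma 4 give $\beta_\varphi(d)\le3$. Proposition 1(a) with $k=0$ gives $\beta_\varphi(d)\ge3$.

In the second case, choose $\Omega_j\to\infty$ and $c'>0$ with $|\chi(\Omega_j)|\ge c'\Omega_j^{-r}$. Put $k=\lfloor d/10\rfloor-1$ and $\epsilon_j=c''\Omega_j^{-(k+2r+2)}$, with $c''>0$ small and independent of $j$. Proposition 1(b) gives $T_\varphi(d,\epsilon_j)\ge c\,(c\Omega_j)^k\epsilon_j^{-3}$. Hence
$$\beta_\varphi(d)\ge3+\frac k{k+2r+2},$$
which is the stated lower bound. Proposition 2(a) gives $\beta_\varphi(d)\le4$. ∎
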